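# On the Stability of Loopless SARAH: Exact Step Sizes and the Minima It Escapes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Loopless SARAH (L2S), also known as PAGE, refreshes a recursive gradient estimate with probability $1/m$ per iteration. We determine its critical step size for every $m\ge2$ and every degree of weak convexity of the $L$-smooth losses. Below this step size, L2S converges on every problem in the class. Above it, the expected squared gradient grows exponentially on a scalar quadratic. With $\delta=1/(m-1)$, the critical value is $\sqrt\delta/L$ for nonconvex losses and $(1+\sqrt{2\delta}-\delta/2)/L$ for convex ones. Two samples per iteration raise the latter to $2/L$. We also examine the suggestion that random snapshots help L2S escape sharp minima. In the quadratic model of a minimum, the opposite holds. A sufficiently sharp minimum that is stable for SARAH is stable for L2S, whereas L2S can be expelled from flat minima that SARAH retains.

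## 1 Introduction

This work concerns the empirical risk minimization (ERM) problem

$$\min_{\mathbf x\in\mathbb R^d}F(\mathbf x):=\frac1n\sum_{i\in[n]}f_i(\mathbf x),\tag{1}$$

where each $f_i$ has an $L$-Lipschitz gradient and $F^*:=\inf F$ is finite. Write $\Delta:=F(\mathbf x_0)-F^*$ for the initial gap.

Gradient descent (GD) spends $n$ component gradients on each update. SARAH (Nguyen et al., 2017) computes a full *snapshot gradient* periodically, and tracks it with sampled gradient differences in between. Li, Ma and Giannakis (2020) replaced the fixed period by a coin toss and called the result L2S. The same method, with mini-batches, was proposed independently as PAGE (Z. Li et al., 2021). We use the accuracy measure of Li et al. (2020).

**Definition 1.** A random point $\mathbf x$ is $\epsilon$-accurate if $\mathbb E\|\nabla F(\mathbf x)\|^2\le\epsilon$.

L2S finds such a point with $\mathcal O(n+\sqrt nL\Delta/\epsilon)$ component gradients. This order is optimal for nonconvex problems, under mean-square smoothness (Fang et al., 2018; Z. Li et al., 2021) and under individual smoothness (Peng et al., 2026).

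Oracle lower bounds do not address the two features for which L2S was proposed. The first is that convexity permits a large, $n$-independent step size. Condat and Richtárik (2025) extended the known step size range to weakly convex losses, but their conditions are only sufficient. The second is the conjecture, supported by an experiment, that irregular snapshots help the iterates leave sharp minima. We settle the first question exactly and answer the second in the quadratic model.

- **Exact critical step size:** We find the step size that separates convergence on all problems from exponential divergence on some problem (Theorems 1–3). The guarantees cover general smooth losses.
- **Sharp constants:** For large step sizes, our convergence bound is tight including its constant. For nonconvex losses, the best worst-case rate over all constant step sizes is $(2+o(1))L\Delta\sqrt m/T$ as $m\to\infty$ (Corollary 3).
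- **Sharp and flat minima:** We characterize the stability of L2S for arbitrary, possibly noncommuting, Hessians. Relative to SARAH, random snapshots stabilize sharp minima and destabilize flat ones (Theorem 4). An explicit example shows this reversal with high probability (Theorem 5).

**Notation.** Vectors are bold, $\|\cdot\|$ is the Euclidean or operator norm, and $[a]_+=\max\{a,0\}$. The spectral radius is $\operatorname{spr}$. We write $\mathbb E_t$ for expectation given all randomness up to and including the gradient estimate of iteration $t$.

## 2 Preliminaries

**Assumption 1.** Each $\nabla f_i$ is $L$-Lipschitz.

**Assumption 2.** For some $\tau\in[0,L]$, each $f_i+\frac\tau2\|\cdot\|^2$ is convex.

**Assumption 3.** For some $\mu>0$, $\|\nabla F(\mathbf x)\|^2\ge2\mu(F(\mathbf x)-F^*)$ for all $\mathbf x$.

The case $\tau=0$ means convex losses, while $\tau=L$ adds nothing to Assumption 1. Assumption 3 holds if $F$ is $\mu$-strongly convex, and is used only in Section 3.3.

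### 2.1 Recap of L2S

**Algorithm 1 (L2S with batch size $b$).**

1. Set $\mathbf v_0=\nabla F(\mathbf x_0)$.
2. For $t=1,\dots,T$, set $\mathbf x_t=\mathbf x_{t-1}-\eta\mathbf v_{t-1}$. Draw a list $I_t$ of $b$ independent uniform indices and an independent $B_t\sim\mathrm{Bernoulli}(1/m)$. Set
$$\mathbf v_t=\begin{cases}\nabla F(\mathbf x_t),&B_t=1,\\ \mathbf v_{t-1}+\frac1b\sum_{i\in I_t}\big[\nabla f_i(\mathbf x_t)-\nabla f_i(\mathbf x_{t-1})\big],&B_t=0.\end{cases}$$
3. Output $\mathbf x_a$, drawn uniformly from $\mathbf x_1,\dots,\mathbf x_T$.

The original L2S has $b=1$. Throughout, $m\ge2$ and

$$M:=m-1,\qquad\delta:=1/M,\qquad\ell:=\eta L,\qquad\rho:=\eta\tau.$$

Let $\mathbf g_t:=\nabla F(\mathbf x_t)$, $\mathbf e_t:=\mathbf v_t-\mathbf g_t$, and

$$\mathcal G:=\sum_{t\ge0}\mathbb E\|\mathbf g_t\|^2.$$

This sum governs the convergence rate, because $T\,\mathbb E\|\nabla F(\mathbf x_a)\|^2$ increases to $\mathcal G-\|\mathbf g_0\|^2$ as $T\to\infty$.

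**Known step sizes.** For $b=1$, Condat and Richtárik (2025, Theorem 2.3) prove convergence when $\ell\le\big(1+\sqrt{2\tau M/(L+\tau)}\big)^{-1}$, with strict inequality if $\tau=0$. The table compares earlier ranges of $\ell$ with the exact ones. The result of Z. Li et al. needs only mean-square smoothness.

| Losses | Earlier limit on $\eta L$ | Exact limit |
|---|---|---|
| Convex, $b=1$ | $1$ (Li et al., 2020) | $1+\sqrt{2\delta}-\delta/2$ |
| Convex, $b\ge2$ | not treated in these works | $2$ |
| $\tau=L/m$, $b=1$, $m\to\infty$ | $1/(1+\sqrt2)$ (Condat and Richtárik, 2025) | $1$ |
| Nonconvex, $b=1$ | $\frac{\sqrt{4m+1}-1}{2m}$ (Li et al., 2020) | $1/\sqrt M$ |
| Nonconvex, $b\le2m-1$ | $1/(1+\sqrt{M/b})$ (Z. Li et al., 2021) | $\sqrt{b/M}$ |

## 3 The Critical Step Size of L2S

For $\theta\in[0,1]$, define the potential

$$\Psi_t:=\frac{1+\theta}\eta\big(F(\mathbf x_t)-F^*\big)+\frac m2\Big[(1+\theta)\|\mathbf e_t\|^2+(1-\theta)\|\mathbf v_t\|^2\Big]-\frac{1-\theta}2\|\mathbf g_t\|^2.\tag{2}$$

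Potentials of this form are due to Condat and Richtárik (2025). We combine them with the smooth interpolation inequality (Taylor et al., 2017), which underlies exact analyses of GD (Abbaszadehpeivasti et al., 2022; Rotaru et al., 2022).

The new step is to apply that inequality to each $f_i$ separately. The variance of the estimator and the deviation of $F$ from a quadratic are then bounded jointly by a single quantity. Quadratics that maximize the variance turn out to be the worst case. All proofs are in the Appendix.

**Lemma 1.** *Let Assumptions 1 and 2 hold, and let $\omega\ge\max\big\{\frac Mb,\frac{1+\theta}{2(\ell+\rho)}\big\}$. Then $\Psi_t\ge(F(\mathbf x_t)-F^*)/\eta$ and*

$$\mathbb E_t\Psi_{t+1}\le\Psi_t-\theta\|\mathbf g_t\|^2-Q(\mathbf v_t,\mathbf g_t-\mathbf g_{t+1}),\tag{3}$$

*where*

$$Q(\mathbf v,\mathbf u):=(1-\omega\ell\rho)\|\mathbf v\|^2-\Big[\omega(\ell-\rho)+\tfrac{1+\theta}2-(1-\theta)M\Big]\langle\mathbf u,\mathbf v\rangle+\Big[\omega-\tfrac{(1-\theta)M}2\Big]\|\mathbf u\|^2.$$

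*If $\theta>0$ and $Q\ge0$ along the iterates, then*

$$\mathcal G\le\frac{1+\theta}\theta\cdot\frac\Delta\eta+\frac{1-\theta}{2\theta}\,M\|\mathbf g_0\|^2.\tag{4}$$

The matching examples are *two-curvature problems*. These have $d=1$, $x_0\ne0$, and $f_i(x)=h_ix^2/2$ with $h_i\in\{L,-\tau\}$ and mean $H>0$. For such a problem, put

$$\lambda:=\eta H,\qquad y:=\frac Mb(\ell-\lambda)(\lambda+\rho),\qquad D:=\Big(1-\frac\lambda2\Big)(1+M\lambda)-y.\tag{5}$$

The attainable values of $\lambda$ form a grid in $(0,\ell]$ with mesh $(\ell+\rho)/n$.

**Lemma 2.** *On a two-curvature problem, (3) is an equality with $\omega=M/b$, for every $\theta\in[0,1]$. If $D<0$, then $\mathbb E\|\nabla F(\mathbf x_a)\|^2$ grows exponentially in $T$. If $D>0$, then $\mathbb E\Psi_t\to0$ and*

$$\sum_{t\ge0}\mathbb Ev_t^2=\frac{1+M\lambda}D\cdot\frac\Delta\eta,\qquad\mathcal G=\frac\Delta\eta\left[1+\frac{\lambda(1+M\lambda)/2+M\lambda y}D\right].\tag{6}$$

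Define $\eta^*$ as the unique positive solution of

$$\eta^2L\tau+\frac12\Big[\eta(L-\tau)-1+\frac\delta2\Big]_+^2=\delta.\tag{7}$$

Also let $c_\theta:=\ell-\rho-1+\frac\delta2+\theta\big(1+\frac\delta2\big)$.

**Theorem 1.** *Let $b=1$.*

*(i) If $\eta<\eta^*$, then (4) holds on every problem satisfying Assumptions 1 and 2, for some $\theta\in(0,1]$ depending only on $\ell,\rho,m$. When $\ell+\rho\ge\delta$, one may take the largest $\theta\in(0,1]$ such that*

$$c_\theta^2\le2(1+\theta)(\delta-\ell\rho).\tag{8}$$

*(ii) If this largest $\theta$ is less than $1$, then the ratio of the two sides of (4) comes arbitrarily close to $1$ on two-curvature problems.*

*(iii) If $\eta>\eta^*$, then for every sufficiently large $n$ there is a two-curvature problem on which $\mathbb E\|\nabla F(\mathbf x_a)\|^2$ grows exponentially in $T$.*

Equation (7) gives $\eta^*\le\sqrt{\delta/(L\tau)}$. Hence, with $m=\Theta(n)$, a step size of order $1/L$ can be guaranteed to work only if $\tau=\mathcal O(L/n)$.

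### 3.1 L2S for Convex Problems

Setting $\tau=0$ in (7) gives the following.

**Corollary 1.** *For convex losses and $b=1$, the critical step size is*

$$\eta^*=\frac1L\left(1+\sqrt{\frac2{m-1}}-\frac1{2(m-1)}\right).$$

Thus $1/L$, the limit in Theorem 1 of Li et al. (2020), is the largest step size that works for all $m$. For each fixed $m$ it can be exceeded, up to about $1.91/L$ at $m=2$. Theorem 1(ii) applies whenever $2\sqrt\delta-\delta<\ell<\eta^*L$.

A second sample restores the whole range of GD, however rare the snapshots are.

**Corollary 2.** *For convex losses, $b\ge2$ and $\eta<2/L$,*

$$\mathcal G\le\frac1{2-\ell}\left[(4-\ell)\frac\Delta\eta+\frac{\ell M}2\|\mathbf g_0\|^2\right].$$

*For $\eta\ge2/L$, L2S fails to converge on some convex problem.*

### 3.2 L2S for Nonconvex Problems

For $\tau=L$ the transition is abrupt, since the full rate holds at the critical step size itself.

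**Theorem 2.** *Let Assumption 1 hold and $1\le b\le2m-1$. If $\eta L\le\sqrt{b/M}$, then*

$$\mathcal G\le\frac1{2-\delta}\left(\frac{4\Delta}\eta+\|\mathbf g_0\|^2\right).\tag{9}$$

*At $\eta L=\sqrt{b/M}$, the ratio of the two sides comes arbitrarily close to $1$. If $\eta L>\sqrt{b/M}$, then $\mathbb E\|\nabla F(\mathbf x_a)\|^2$ grows exponentially on some two-curvature problem.*

For the usual PAGE parameters $b=M=\sqrt n$, the admissible step size doubles from $1/(2L)$ to exactly $1/L$.

Next, let $W(m)$ be the infimum over $\eta>0$ of the supremum of $\mathcal G/(L\Delta)$ over problems satisfying Assumption 1, with $b=1$.

**Corollary 3.** *For $m\ge65$, $\;(2-4M^{-1/3})\sqrt M\le W(m)\le2\sqrt m$.*

The proof of Theorem 2 in Li et al. (2020) gives the leading term $2L\Delta\sqrt m/T$. No other constant step size, and no better analysis, can reduce its factor $2$.

### 3.3 L2S for Strongly Convex Problems

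Linear convergence holds for Algorithm 1 throughout the range of Theorem 1(i). As in Condat and Richtárik (2025), the step-back modification of Li et al. (2020) is not needed.

**Theorem 3.** *Let Assumptions 1–3 hold, $b=1$ and $\eta<\eta^*$. There are $\theta,\zeta\in(0,1]$, depending only on $\ell,\rho,m$, such that*

$$\mathbb E[F(\mathbf x_t)-F^*]\le\eta\Psi_0\left(1-\min\Big\{\frac\theta{2m+1/(\mu\eta)},\ \frac\zeta{3m}\Big\}\right)^t.$$

The examples in Theorem 1(iii) have strongly convex $F$. So $\eta^*$ is also the exact limit for step sizes that work for every $\mu>0$.

## 4 Discussions

### 4.1 Comparison with SARAH

Following Keskar et al. (2017), Li et al. (2020, Section 4.2) associate sharp minima with poor generalization. They suggest that the occasional long loops of L2S help it leave such minima.

We test this mechanism by linear stability analysis, as developed for SGD by Wu et al. (2018), Ma and Ying (2021), and Mulayoff and Michaeli (2024). Replace each loss by its quadratic model at a minimum of $F$. Linear terms cancel in both algorithms, so we may take

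$$f_i(\mathbf x)=\tfrac12\mathbf x^\top H_i\mathbf x,\qquad H:=\frac1n\sum_iH_i\succ0.$$

In this section $b=1$ and $m$ is an integer. SARAH means Algorithm 1 with snapshots at $t=0,m,2m,\dots$, so the two methods take snapshots equally often on average. A minimum is *stable* for a method if $\mathcal G<\infty$ from every starting point.

Put $\Lambda:=\eta H$, $A:=I-\Lambda$ and $\Phi:=\Lambda(\Lambda+\delta I)^{-1}$. On symmetric matrices, define

$$\mathcal AX:=AXA,\qquad\mathcal PX:=\Phi X+X\Phi,\qquad\mathcal ZX:=\frac{\eta^2}n\sum_i(H_i-H)X(H_i-H).$$

These maps are self-adjoint for the trace inner product. We write $1$ for the identity map.

**Lemma 3.** *Suppose $\Lambda\prec2I$. The minimum is stable for L2S if and only if $\operatorname{spr}(\mathcal K)<1$, where $\mathcal K:=(1-\mathcal A)^{-1}\mathcal P\mathcal Z$.*

By Theorem 2, every minimum is stable for L2S when $\eta L\le\sqrt\delta$. This includes the whole nonconvex range of Li et al. (2020). For larger step sizes the two methods do select among minima, in the direction opposite to the conjectured one.

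**Theorem 4.** *(i) Sharp minima. Suppose*

$$\frac{10\ln(2dm)}{m-1}\,I\preceq\eta H\preceq I.\tag{10}$$

*If the minimum is stable for SARAH, then it is stable for L2S. Moreover, unless all $H_i$ equal $H$, some common rescaling of the fluctuations $H_i-H$ makes it stable for L2S and unstable for SARAH.*

*(ii) Flat minima. Fix $\eta$, $m$ and the fluctuations $H_i-H$. Let $H=\varepsilon H_0$ with $H_0\succ0$. For all sufficiently small $\varepsilon>0$, the minimum is stable for SARAH. If $\operatorname{spr}(\mathcal Z)>\delta$, it is unstable for L2S for all sufficiently small $\varepsilon>0$.*

### 4.2 Escape from Sharp and Flat Minima

Mean-square instability can be caused by rare events. The next example shows the reversal on typical runs.

Let $n$ be a power of two and $d=n-1$. Let $(\sigma_{ij})$ be the $n\times n$ Sylvester–Hadamard matrix with its constant column removed. Take

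$$f_i(\mathbf x)=\frac1{2\eta}\sum_{j=1}^d\big(\lambda+\sqrt s\,\sigma_{ij}\big)x_j^2,\qquad\mathbf x_0=(1,\dots,1).\tag{11}$$

Then $F(\mathbf x)=\lambda\|\mathbf x\|^2/(2\eta)$, so $\lambda$ measures sharpness. Define

$$\pi(K):=\mathbb P\Big(\sup_tF(\mathbf x_t)\ge KF(\mathbf x_0)\Big),$$

the probability of climbing a barrier $K$ times as high as the initial loss.

**Theorem 5.** *Fix $\eta>0$ and $m\ge50$, and let $\lambda_\sharp:=10\delta\ln(2m)$. There is $s\in[\lambda_\sharp/2,2\lambda_\sharp]$ such that, for every sufficiently small $\lambda_\flat>0$, problem (11) behaves as follows.*

| | Sharp minimum, $\lambda=\lambda_\sharp$ | Flat minimum, $\lambda=\lambda_\flat$ |
|---|---|---|
| L2S | stays | escapes |
| SARAH | escapes | stays |

*Here "stays" means that $F(\mathbf x_t)\to0$ almost surely and $\pi(K)\le C/K$, with $C$ independent of $d$ and $K$. "Escapes" means that $\pi(K)\to1$ as $d\to\infty$, for every $K$.*

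The two problems share the same Hessian fluctuations, step size and $m$. They differ only in curvature, by an arbitrarily large factor. Both have $\eta L=\mathcal O(\sqrt{\ln m/m})$, within a factor $\mathcal O(\sqrt{\ln m})$ of the standard nonconvex step size.

## 5 Conclusions and Future Work

Equation (7) gives the exact step size limit of single-sample L2S, and scalar quadratics are extremal among all smooth losses. For nonconvex losses, the flattest minima are the first to lose stability as the step size grows.

Three questions remain open. The mini-batch threshold is not determined here for $0<\tau<L$, or for nonconvex losses with $b>2m-1$. Our thresholds concern Definition 1, and those for almost sure convergence may be larger. Finally, condition (10) asks for sharpness in every direction, and Section 4 is local. It therefore leaves open what causes the test accuracy gain observed by Li et al. (2020).

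# Appendix

## A Useful Lemmas and Facts

**Lemma 4 (interpolation inequality).** *Let $f$ satisfy Assumptions 1 and 2. Put $\mathbf x'=\mathbf x-\eta\mathbf v$, $\mathbf u=\nabla f(\mathbf x)-\nabla f(\mathbf x')$ and $S_f=\langle\ell\mathbf v-\mathbf u,\mathbf u+\rho\mathbf v\rangle$. Then $S_f\ge0$ and*

$$\frac{f(\mathbf x')-f(\mathbf x)}\eta\le-\langle\nabla f(\mathbf x),\mathbf v\rangle+\frac12\langle\mathbf u,\mathbf v\rangle+\frac{S_f}{2(\ell+\rho)}.\tag{12}$$

*Proof.* The function $\psi=f+\frac\tau2\|\cdot\|^2$ is convex and $(L+\tau)$-smooth. Let $\mathbf p=\mathbf x'-\mathbf x=-\eta\mathbf v$ and $\mathbf w=\nabla\psi(\mathbf x')-\nabla\psi(\mathbf x)=-(\mathbf u+\rho\mathbf v)$. Then $S_f=(L+\tau)\langle\mathbf w,\mathbf p\rangle-\|\mathbf w\|^2$. By Nesterov (2004, Theorem 2.1.5), this quantity is nonnegative, and

$$\psi(\mathbf x')-\psi(\mathbf x)-\langle\nabla\psi(\mathbf x),\mathbf p\rangle\le\langle\mathbf w,\mathbf p\rangle-\frac{\|\mathbf w\|^2}{2(L+\tau)}=\frac12\langle\mathbf w,\mathbf p\rangle+\frac{S_f}{2(L+\tau)}.$$

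Subtract $\frac\tau2\|\mathbf p\|^2$ from both sides and divide by $\eta$. ∎

**Lemma 5 (Perron–Frobenius; Berman and Plemmons, 1994, Chapter 1).** *If a linear map on symmetric matrices preserves positive semidefiniteness, then its spectral radius is one of its eigenvalues.*

**Lemma 6.** *Let $X$ be self-adjoint on a $k$-dimensional space, and let $\|Y-X\|\le\varepsilon$. Then every eigenvalue of $X$ is within $2k\varepsilon$ of an eigenvalue of $Y$.*

*Proof.* This is a standard consequence of the Bauer–Fike theorem. For $t\in[0,1]$, the spectrum of $X+t(Y-X)$ lies in the closed discs of radius $\varepsilon$ around the eigenvalues of $X$. By continuity, each connected component of their union keeps its number of eigenvalues. Each component has diameter at most $2k\varepsilon$. ∎

Every iterate takes finitely many values, so its moments are finite. Since $B_t$ is independent of $\mathbf g_t$, and $\mathbf v_0=\mathbf g_0$, L2S satisfies

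$$\mathbb E\|\mathbf g_t\|^2\le m\,\mathbb E\|\mathbf v_t\|^2\qquad(t\ge0).\tag{13}$$

## B Technical Proofs in Section 3

### B.1 Proof of Lemma 1

Drop the index $t$ and mark time $t+1$ by a prime. The lower bound on $\Psi$ follows from $\|\mathbf e\|^2+\|\mathbf v\|^2\ge\frac12\|\mathbf g\|^2$ and $m\ge2$.

Expanding $\mathbf v=\mathbf g+\mathbf e$ in (2) gives

$$\Psi=\frac{1+\theta}\eta(F-F^*)+m\|\mathbf e\|^2+(1-\theta)U,\qquad U:=m\langle\mathbf g,\mathbf e\rangle+\frac M2\|\mathbf g\|^2.\tag{14}$$

Let $\mathbf u_i=\nabla f_i(\mathbf x)-\nabla f_i(\mathbf x')$. These vectors have mean $\mathbf u=\mathbf g-\mathbf g'$ and variance $\nu:=\frac1n\sum_i\|\mathbf u_i-\mathbf u\|^2$.

With probability $1/m$ we have $\mathbf e'=0$. Otherwise $\mathbf e'=\mathbf e-\frac1b\sum_{i\in I_{t+1}}(\mathbf u_i-\mathbf u)$. Therefore

$$m\,\mathbb E_t\|\mathbf e'\|^2-m\|\mathbf e\|^2=-\|\mathbf e\|^2+\frac Mb\nu.\tag{15}$$

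Also $m\,\mathbb E_t\langle\mathbf g',\mathbf e'\rangle=M\langle\mathbf g-\mathbf u,\mathbf e\rangle$, so

$$\mathbb E_tU'-U=-\langle\mathbf g,\mathbf e\rangle-M\langle\mathbf u,\mathbf v\rangle+\frac M2\|\mathbf u\|^2.\tag{16}$$

Put $S:=\ell\rho\|\mathbf v\|^2+(\ell-\rho)\langle\mathbf u,\mathbf v\rangle-\|\mathbf u\|^2$. The average of $S_{f_i}$ over $i$ is $S-\nu$. Lemma 4 thus gives $0\le\nu\le S$ and

$$\frac{F(\mathbf x')-F(\mathbf x)}\eta\le-\langle\mathbf g,\mathbf v\rangle+\frac12\langle\mathbf u,\mathbf v\rangle+\frac{S-\nu}{2(\ell+\rho)}.\tag{17}$$

Combine (15)–(17) with the weights in (14), and use the identity

$$(1+\theta)\langle\mathbf g,\mathbf v\rangle+\|\mathbf e\|^2+(1-\theta)\langle\mathbf g,\mathbf e\rangle=\|\mathbf v\|^2+\theta\|\mathbf g\|^2.$$

The result is

$$\begin{aligned}\mathbb E_t\Psi'-\Psi\le{}&-\theta\|\mathbf g\|^2-\|\mathbf v\|^2+\frac{1+\theta}2\langle\mathbf u,\mathbf v\rangle-(1-\theta)M\Big(\langle\mathbf u,\mathbf v\rangle-\frac12\|\mathbf u\|^2\Big)\\&+\frac Mb\nu+\frac{1+\theta}{2(\ell+\rho)}(S-\nu).\end{aligned}\tag{18}$$

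The second line is at most $\omega\nu+\omega(S-\nu)=\omega S$. This proves (3).

If $Q\ge0$, taking expectations and summing gives $\theta\mathcal G\le\Psi_0$. Since $\Psi_0=(1+\theta)\Delta/\eta+(1-\theta)M\|\mathbf g_0\|^2/2$, this is (4). ∎

### B.2 Proof of Lemma 2

On a two-curvature problem, $u_i\in\{\ell v,-\rho v\}$. Hence every $S_{f_i}$ vanishes and $S=\nu$. Inequality (17) is then an equality, because $F$ is quadratic. So (18) is an equality, and it equals (3) with $\omega=M/b$.

Since $u=\lambda v$, we have $Q=Dv^2$ for $\theta=0$, and $Q=(1-\lambda-y)v^2$ for $\theta=1$. In particular, for $\theta=0$,

$$\mathbb E\Psi_{t+1}=\mathbb E\Psi_t-D\,\mathbb Ev_t^2,\qquad\Psi_0=(1+M\lambda)\Delta/\eta>0.\tag{19}$$

For every $\theta$, $\Psi_t$ is a quadratic form in $(g_t,v_t)$. By (13), $\mathbb E\Psi_t\le C\,\mathbb Ev_t^2$ for a constant $C$ independent of $t$.

**Case $D<0$.** Equation (19) gives $\mathbb E\Psi_{t+1}\ge(1+|D|/C)\,\mathbb E\Psi_t$. Hence $\mathbb Ev_t^2$ grows exponentially. Since $\lambda v_{T-1}=g_{T-1}-g_T$, for $T\ge2$ we have

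$$\mathbb E\|\nabla F(\mathbf x_a)\|^2\ge\frac{\mathbb Eg_{T-1}^2+\mathbb Eg_T^2}T\ge\frac{\lambda^2\,\mathbb Ev_{T-1}^2}{2T}.$$

**Case $D>0$.** By (19) and $\Psi_t\ge0$, the series $\sum_t\mathbb Ev_t^2$ converges. So $\mathbb E\Psi_t\to0$ for every $\theta$. Summing (19) gives the first formula in (6). Summing the equality for $\theta=1$ gives

$$\mathcal G=2\Delta/\eta-(1-\lambda-y)\sum_t\mathbb Ev_t^2.$$

Substituting the first formula yields the second. ∎

### B.3 Proof of Theorem 1

The condition $\eta<\eta^*$ is equivalent to

$$\ell\rho+\tfrac12[c_0]_+^2<\delta.\tag{20}$$

**Part (i).** We may assume $\ell+\rho\ge\delta$. Otherwise, enlarge $L$ and $\tau$ by a common factor until $\ell+\rho=\delta$. The assumptions remain true. Moreover, $\ell\rho\le\delta^2/4$ and $c_0\le\delta/2$, so (20) holds for the enlarged constants.

Now $\omega=M$ is admissible in Lemma 1, and

$$Q/M=(\delta-\ell\rho)\|\mathbf v\|^2-c_\theta\langle\mathbf u,\mathbf v\rangle+\frac{1+\theta}2\|\mathbf u\|^2.$$

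Completing the square with $\lambda_\theta:=c_\theta/(1+\theta)$ gives

$$Q=\zeta\|\mathbf v\|^2+\frac{M(1+\theta)}2\|\mathbf u-\lambda_\theta\mathbf v\|^2,\qquad\zeta:=M\Big(\delta-\ell\rho-\frac{c_\theta^2}{2(1+\theta)}\Big).\tag{21}$$

Thus (8) implies (4).

It remains to find $\theta\in(0,1]$ satisfying (8). We find one that satisfies it strictly. If $c_0\ge0$, then (20) shows that every small $\theta>0$ works. If $c_0<0$, then $c_1=\ell-\rho+\delta>0$, so $c_\theta=0$ for some $\theta\in(0,1)$. This $\theta$ works because $\ell\rho<\delta$.

**Part (ii).** If the largest admissible $\theta$ is below $1$, then $\zeta=0$. Also $c_\theta>0$, since otherwise a slightly larger $\theta$ would satisfy (8). From $\theta\ell+\rho\ge\theta\delta$ we get

$$(1+\theta)\ell-c_\theta\ge(1-\theta)(1-\delta/2)>0.$$

Hence $\lambda_\theta\in(0,\ell)$, and there are two-curvature problems with $\lambda\to\lambda_\theta$.

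For $b=1$, expanding (5) gives

$$D/M=\delta-\ell\rho-c_0\lambda+\lambda^2/2.\tag{22}$$

By (20), $D$ is positive and bounded away from zero on $\lambda\ge0$. Lemma 2 and (21) now give

$$\theta\mathcal G=\Psi_0-\frac{M(1+\theta)}2(\lambda-\lambda_\theta)^2\,\frac{1+M\lambda}D\cdot\frac\Delta\eta.$$

Since $\Psi_0\ge\Delta/\eta$, it follows that $\theta\mathcal G/\Psi_0\to1$.

**Part (iii).** At $\lambda=[c_0]_+\in[0,\ell)$, expression (22) equals $\delta-\ell\rho-\frac12[c_0]_+^2$. This is negative when $\eta>\eta^*$. So $D<0$ on an open subinterval of $(0,\ell)$. For all large $n$, that interval contains an attainable $\lambda$, and Lemma 2 applies. ∎

### B.4 Proof of Corollary 2

Here $\rho=0$. Take $\theta=1-\ell/2$ and $\omega=M/2+1/\ell^2$. This $\omega$ is admissible because $b\ge2$ and

$$\frac1{\ell^2}-\frac{1+\theta}{2\ell}=\frac{\theta^2}{\ell^2}\ge0.$$

Substitution gives

$$Q=\Big\|\mathbf v-\frac{\mathbf u}\ell\Big\|^2+\frac{\theta^2}\ell\langle\mathbf u,\mathbf v\rangle+\frac{\theta M}2\|\mathbf u\|^2.$$

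Convexity of $F$ gives $\langle\mathbf u,\mathbf v\rangle\ge0$ along the iterates. So (4) holds, and it is the claimed bound.

If every $f_i(x)=Lx^2/2$, then L2S is GD, which does not converge for $\eta\ge2/L$. ∎

### B.5 Proof of Theorem 2

Take $\rho=\ell$, $\omega=1/\ell^2$ and $\theta=\frac{2M-1}{2M+1}$. The hypotheses give

$$\ell^2\le\frac bM\le\frac{2M+1}M\le3.$$

Hence $\omega\ge M/b$ and $\omega\ge1/(2\ell)$, so $\omega$ is admissible.

The coefficients of $\|\mathbf v\|^2$ and $\langle\mathbf u,\mathbf v\rangle$ in $Q$ vanish. The coefficient of $\|\mathbf u\|^2$ is $\frac1{\ell^2}-\frac M{2M+1}\ge0$. Thus (4) holds, and it simplifies to (9).

If $\ell^2=b/M$, then $y=1-M\lambda^2/b$ and $D=(M-\frac12)\lambda+\mathcal O(\lambda^2)$. As $\lambda\to0$, (6) gives

$$\frac{\eta\mathcal G}\Delta\to1+\frac{2M+1}{2M-1}=\frac4{2-\delta},\qquad\frac{\eta\|\mathbf g_0\|^2}\Delta=2\lambda\to0.$$

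This proves tightness. If $\ell^2>b/M$, then $D\to1-M\ell^2/b<0$ as $\lambda\to0$, and Lemma 2 gives divergence. ∎

### B.6 Proof of Corollary 3

For the upper bound, take $\ell=\rho=1/\sqrt m$ and $\theta=1$. Then $\ell+\rho\ge\delta$, and (8) reads $\delta^2\le4\delta^2/(1+\delta)$, which is true. So $\mathcal G\le2\Delta/\eta=2L\Delta\sqrt m$.

For the lower bound, put $z=M\ell^2$, so that $1/\eta=L\sqrt{M/z}$. If $z>1$, the worst-case $\mathcal G$ is infinite. If $z\le1$, then $0<D\le1+M\lambda$ by (5) and (22). Hence (6) gives

$$\frac{\mathcal G}{L\Delta\sqrt M}\ge\frac1{\sqrt z}\Big(1+\frac{M\lambda}{1+M\lambda}\,y\Big).$$

For $z\le1/4$, this is at least $2$.

For $1/4<z\le1$, let $\lambda\to M^{-2/3}$, which is below $\ell$ because $M\ge64$. Then $y\to z-M^{-1/3}$. The limit of the right side is at least

$$\frac{1+z-2M^{-1/3}}{\sqrt z}\ge2-4M^{-1/3}.\qquad∎$$

### B.7 Proof of Theorem 3

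Choose $\theta$ as in Section B.3 so that (8) is strict. Then $\zeta\in(0,1]$ in (21), and

$$\mathbb E_t\Psi_{t+1}\le\Psi_t-\theta\|\mathbf g_t\|^2-\zeta\|\mathbf v_t\|^2.$$

Assumption 3 and $\|\mathbf e_t\|^2\le2\|\mathbf g_t\|^2+2\|\mathbf v_t\|^2$ give

$$\Psi_t\le\Big(2m+\frac1{\mu\eta}\Big)\|\mathbf g_t\|^2+3m\|\mathbf v_t\|^2.$$

So $\mathbb E\Psi_t$ contracts at the stated rate. Finally, $F(\mathbf x_t)-F^*\le\eta\Psi_t$ by Lemma 1. ∎

## C Technical Proofs in Section 4

Let $i_t$ be the index drawn at time $t$, and put $Z_t:=\eta(H_{i_t}-H)$. These matrices are independent and centered. Both methods satisfy

$$\mathbf g_{t+1}=A\mathbf g_t-\Lambda\mathbf e_t,\qquad\mathbf e_{t+1}=(1-B_{t+1})(\mathbf e_t-Z_{t+1}\mathbf v_t),\tag{23}$$

where $B_t$ is deterministic for SARAH.

Given the $B_t$, each of $\mathbf g_t,\mathbf e_t,\mathbf v_t$ is a multilinear polynomial in $Z_1,\dots,Z_t$. Mark its part of degree $k$ by a superscript $(k)$. Parts of different degrees are orthogonal, so

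$$\mathbb E\|\mathbf v_t\|^2=\sum_k\mathbb E\|\mathbf v_t^{(k)}\|^2,\qquad\mathbb E\|\mathbf g_t\|^2=\sum_k\mathbb E\|\mathbf g_t^{(k)}\|^2.\tag{24}$$

Multiplying the fluctuations by $c$ multiplies the $k$th terms by $c^{2k}$. Hence shrinking the fluctuations preserves stability.

### C.1 Proof of Lemma 3

By (13) and $\Lambda\mathbf v_t=\mathbf g_t-\mathbf g_{t+1}$, the sum $\mathcal G$ is finite exactly when $\sum_t\mathbb E\|\mathbf v_t\|^2$ is.

Put $V_k:=\sum_t\mathbb E\,\mathbf v_t^{(k)}\mathbf v_t^{(k)\top}$. Since $\mathbf v_t^{(0)}=A^t\mathbf g_0$, we have $V_0=(1-\mathcal A)^{-1}(\mathbf g_0\mathbf g_0^\top)$.

For $k\ge1$, the parts of degree $k$ start from zero. They obey (23) with $\mathbf v_t^{(k-1)}$ in place of $\mathbf v_t$. Since $\|A\|<1$ and $q:=1-1/m<1$, their second moments are summable in $t$, by induction on $k$.

Let $E$, $C$ and $G$ be the sums over $t$ of $\mathbb E\,\mathbf e\mathbf e^\top$, $\mathbb E\,\mathbf g\mathbf e^\top$ and $\mathbb E\,\mathbf g\mathbf g^\top$ in degree $k$. Then

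$$E=q(E+\mathcal ZV_{k-1}),\qquad C=q(AC-\Lambda E),$$

$$(1-\mathcal A)G=\Lambda E\Lambda-AC\Lambda-\Lambda C^\top A.$$

The first two equations give $\delta E=\mathcal ZV_{k-1}$ and $C=-\Phi E$. Now use $V_k=G+C+C^\top+E$, together with $A+\Lambda=I$ and $\Lambda(I-\Phi)=\delta\Phi$. This gives

$$(1-\mathcal A)V_k=\Lambda(C+E)+(C+E)^\top\Lambda=\delta(\Phi E+E\Phi)=\mathcal P\mathcal ZV_{k-1}.$$

Hence $V_k=\mathcal K^kV_0$, and (24) yields

$$\sum_t\mathbb E\|\mathbf v_t\|^2=\sum_k\operatorname{tr}(\mathcal K^kV_0).$$

This is finite if $\operatorname{spr}(\mathcal K)<1$. Conversely, if it is finite, then the positive semidefinite matrices $\mathcal K^kV_0$ tend to zero. As $\mathbf g_0$ varies, the matrices $V_0$ span all symmetric matrices. So stability implies $\operatorname{spr}(\mathcal K)<1$. ∎

### C.2 Proof of Theorem 4

Consider a loop of $N$ updates that starts with a snapshot. Solving (23) gives

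$$\mathbf g_N=A^N\mathbf g_0+\sum_{j=1}^{N-1}(I-A^{N-j})Z_j\mathbf v_{j-1},\qquad\mathbf v_j=(A-Z_j)\mathbf v_{j-1}.$$

The terms in the first expression are orthogonal. Put $\mathcal R:=\mathcal A+\mathcal Z$ and $\mathcal W_kX:=(I-A^k)X(I-A^k)$. Then $\mathbb E\,\mathbf g_N\mathbf g_N^\top=\mathcal T_N(\mathbf g_0\mathbf g_0^\top)$, where

$$\mathcal T_N:=\mathcal A^N+\sum_{j=1}^{N-1}\mathcal W_{N-j}\,\mathcal Z\,\mathcal R^{j-1}.\tag{25}$$

Loops use independent samples, and the matrices $\mathbf g_0\mathbf g_0^\top$ span all symmetric matrices. Therefore the minimum is stable for SARAH if and only if $\operatorname{spr}(\mathcal T_m)<1$.

**Part (i).** Put $\lambda_0:=10\delta\ln(2dm)$. Then $M\lambda_0>13$, and (10) gives $\lambda_0\le1$, so $M>13$. As self-adjoint maps, $\lambda_0\preceq1-\mathcal A\preceq1$. Define

$$\mathcal J:=(1-\mathcal A)^{1/2},\qquad\mathcal N:=\mathcal J^{-1}\mathcal Z\mathcal J^{-1},\qquad\gamma:=\|\mathcal N\|,\qquad\gamma_0:=\frac{1+\delta}2.$$

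*Step 1: if $\gamma<\gamma_0$, the minimum is stable for L2S.* The map $\mathcal P$ commutes with $\mathcal A$, so $\mathcal J\mathcal K\mathcal J^{-1}=\mathcal P\mathcal N$. Since $\Lambda\preceq I$, we have $\|\mathcal P\|\le2/(1+\delta)$. Thus $\operatorname{spr}(\mathcal K)\le\gamma/\gamma_0<1$, and Lemma 3 applies.

*Step 2: if $\gamma=\gamma_0$, then $\operatorname{spr}(\mathcal T_m)>1$.* We have $\gamma\le3/4$ and

$$-\gamma(1-\mathcal A)\preceq\mathcal Z\preceq\gamma(1-\mathcal A).$$

It follows that $\|\mathcal Z\|\le1$ and $-\frac34\preceq\mathcal R\preceq1-\frac{\lambda_0}4$. So $\|\mathcal R\|\le r:=1-\lambda_0/4$, and we may define

$$\mathcal T_\infty:=\sum_{j\ge1}\mathcal Z\mathcal R^{j-1}=\mathcal J\,\mathcal N(1-\mathcal N)^{-1}\mathcal J^{-1}.$$

The map $\mathcal N$ is similar to $(1-\mathcal A)^{-1}\mathcal Z=\sum_{k\ge0}\mathcal A^k\mathcal Z$, which preserves positive semidefiniteness. By Lemma 5, $\gamma$ is an eigenvalue of $\mathcal N$. Hence the self-adjoint map $\mathcal J^{-1}\mathcal T_\infty\mathcal J$ has the eigenvalue

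$$\frac\gamma{1-\gamma}=\frac{1+\delta}{1-\delta}\ge1+2\delta.$$

Next, $\|\mathcal A\|\le r$ and $\|\mathcal W_k-1\|\le2r^k$. Comparing (25) with $\mathcal T_\infty$ term by term gives

$$\|\mathcal T_m-\mathcal T_\infty\|\le r^m+2Mr^M+\frac4{\lambda_0}r^M\le3m\,r^M.$$

Moreover,

$$\|\mathcal J\|\,\|\mathcal J^{-1}\|\le\lambda_0^{-1/2}\le\frac{\sqrt m}3,\qquad r^M\le e^{-M\lambda_0/4}=(2dm)^{-5/2}.$$

Therefore

$$\|\mathcal J^{-1}(\mathcal T_m-\mathcal T_\infty)\mathcal J\|\le m^{3/2}(2dm)^{-5/2}<\frac\delta{2d^2}.$$

The space of symmetric matrices has dimension at most $d^2$. Lemma 6 now gives $\operatorname{spr}(\mathcal T_m)\ge1+\delta$.

*Step 3: conclusion.* Rescaling the fluctuations by $c$ multiplies $\gamma$ by $c^2$. Step 2 and (24) show that the minimum is unstable for SARAH whenever $\gamma\ge\gamma_0$. With Step 1, this proves the implication.

The spectral radius is continuous. So rescaling to a value of $\gamma$ slightly below $\gamma_0$ keeps the minimum unstable for SARAH, while Step 1 makes it stable for L2S.

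**Part (ii).** As $\varepsilon\to0$, we have $\|\mathcal W_k\|=\mathcal O(\varepsilon^2)$ for $k<m$. By (25),

$$\|\mathcal T_m\|\le1-2m\eta\varepsilon\lambda_{\min}(H_0)+\mathcal O(\varepsilon^2)<1.$$

So the minimum is stable for SARAH.

In an eigenbasis of $\Lambda$, with eigenvalues $\lambda_j$, the map $(1-\mathcal A)^{-1}\mathcal P$ multiplies entry $(j,k)$ by

$$\frac{\lambda_j/(\lambda_j+\delta)+\lambda_k/(\lambda_k+\delta)}{\lambda_j+\lambda_k-\lambda_j\lambda_k}.$$

This tends to $1/\delta$. Thus $\mathcal K\to\mathcal Z/\delta$, and Lemma 3 gives the claim for L2S. ∎

### C.3 Proof of Theorem 5

For a uniform row $i$, the signs $\sigma_{ij}$ are uniform and pairwise independent. Each coordinate of (11) is therefore a scalar problem with $\Lambda=\lambda$ and $Z_t=\pm\sqrt s$. Given the snapshot times, the coordinates evolve pairwise independently.

Write $a=1-\lambda$. By (25), a loop of length $N$ multiplies the second moment of a coordinate by

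$$\mu_N=a^{2N}+s\sum_{j=1}^{N-1}(1-a^{N-j})^2(a^2+s)^{j-1}.\tag{26}$$

**Choice of $s$.** For $m\ge50$ we have $\lambda_\sharp\le1$. So the scalar problem with $\lambda=\lambda_\sharp$ satisfies (10), and it has $\gamma=s/(\lambda_\sharp(2-\lambda_\sharp))$.

By Section C.2, we can choose $\gamma\in(\frac12,\gamma_0)$ so that this problem is stable for L2S and $\mu_m>1$. The resulting $s$ lies in $[\lambda_\sharp/2,2\lambda_\sharp]$. In particular $s>3\delta$, so

$$1+s>(1+\delta)^2.\tag{27}$$

**Staying.** The scalar problem is stable for L2S at $\lambda_\sharp$. By Theorem 4(ii), it is stable for SARAH at every small $\lambda_\flat$.

In both cases, $C:=\sum_t\mathbb EF(\mathbf x_t)/F(\mathbf x_0)$ equals its scalar value. It is therefore finite and independent of $d$. Hence $F(\mathbf x_t)\to0$ almost surely, and Markov's inequality gives $\pi(K)\le C/K$.

**Escaping.** Let $N_1,N_2,\dots$ be the loop lengths. We first show that, in the other two cases,

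$$\mu_{N_1}\cdots\mu_{N_J}\to\infty\quad\text{almost surely as }J\to\infty.\tag{28}$$

For SARAH at $\lambda_\sharp$, this follows from $\mu_m>1$.

For L2S, the lengths are independent, with mean $m$ and $\mathbb P(N\ge k)=(1+\delta)^{-(k-1)}$. Take $\lambda\le1/2$ small enough that $a^2+s>1$ and $s\lambda^2<1$. Keeping only the first term of (26) gives $\ln\mu_N\ge-4\lambda N$. Keeping only the last gives $\mu_N\ge s\lambda^2(a^2+s)^{N-2}$ for $N\ge2$. Thus $\ln\mu_N\ge1$ whenever

$$N\ge N_0:=2+\left\lceil\frac{\ln\big(e/(s\lambda^2)\big)}{\ln(a^2+s)}\right\rceil.$$

Consequently, as $\lambda\to0$,

$$\mathbb E\ln\mu_N\ge(1+\delta)^{-(N_0-1)}-4m\lambda=\lambda^{\chi+o(1)}-4m\lambda,\qquad\chi:=\frac{2\ln(1+\delta)}{\ln(1+s)}.$$

By (27), $\chi<1$. So $\mathbb E\ln\mu_N>0$ for every sufficiently small $\lambda=\lambda_\flat$. The strong law of large numbers gives (28).

Finally, fix $K$ and $J$, and condition on $N_1,\dots,N_J$. At the end of loop $J$,

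$$\frac{F(\mathbf x)}{F(\mathbf x_0)}=\frac1d\sum_{j=1}^dx_j^2.$$

The summands are bounded and pairwise independent. Their common law does not depend on $d$, and has mean $\mu_{N_1}\cdots\mu_{N_J}$. By Chebyshev's inequality, the average converges in probability to this product as $d\to\infty$. Averaging over the loop lengths gives

$$\liminf_{d\to\infty}\pi(K)\ge\mathbb P\big(\mu_{N_1}\cdots\mu_{N_J}>K\big).$$

By (28), the right side tends to $1$ as $J\to\infty$. ∎
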